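# Optimal Hardening of Soft Databases with Hierarchical Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A database extracted from text usually names one object in several ways. Cohen, Kautz and McAllester proposed to repair it by *hardening*: merge references so as to minimize the cost of the merges plus a price $\lambda$ for each distinct tuple that remains. They proved this NP-hard and gave a greedy method for finding a local optimum. We show how to find the global optimum when references are divided into blocks, merge costs within a block are hierarchical (ultrametric), and no merge costs more than $\lambda/(k-1)$, where $k\ge2$ is the largest arity. The algorithm is exact and polynomial when the costs are small integers or take boundedly many values. For bounded block size and arity it comes within any fixed factor $1+\epsilon$ in nearly linear time. The threshold is sharp: with equal merge costs, every fixed larger ratio gives an APX-hard problem.

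**Categories and Subject Descriptors:** H.2.5 [**Database Management**]: Heterogeneous Databases

**General Terms:** algorithms, data integration

## 1. INTRODUCTION

Facts gathered from different sources seldom agree on names. The best evidence that two names denote one author may be that they wrote the same papers, while the best evidence that two titles denote one paper is that they have the same authors. Cohen, Kautz and McAllester [6] resolved this circularity with a single objective, derived from a probabilistic model. It charges for every assumed co-reference and for every tuple of the resulting "hard" database.

```
Source 1:                             Source 2:
author("Ann Lee", "Fast sorting").    author("A. Lee",  "Fast sorts").
author("Ann Lee", "On hashing").      author("A. Lee",  "Hashing").
author("Bo Chen", "Fast sorting").    author("B. Chen", "Fast sorts").
author("Bo Chen", "On hashing").      author("B. Chen", "Hashing").
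```

**Figure 1: If a tuple costs 1 and a merge costs 0.8, the four natural merges together lower the cost. Every nonempty proper subset of them raises it.**

The objective is global, but the algorithm of [6] makes one merge at a time, and in Figure 1 it makes none. The natural question is when the global optimum can be computed.

We study this question for the common arrangement in which references are first sorted into blocks, say by surname. Merge costs come from nested keys, say surname, then initial, then full name. Let a tuple cost $\lambda$ and let relations have at most $k\ge2$ arguments. Our results are as follows.

- If no merge costs more than $\lambda/(k-1)$, an optimal hardening can be found in polynomial time, provided the costs are integers in unary or take boundedly many values. There is no restriction on the size of the blocks or on how the tuples connect them.
- Under the same bound on merge costs, a $(1+\epsilon)$-approximation takes time nearly linear in the data. For fixed $k$ the time is polynomial in the block size and $1/\epsilon$. Moreover, merges that are optimal for part of the data never have to be undone.
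- If all merges cost $w$, every fixed rational ratio $w/\lambda>1/(k-1)$ makes the problem APX-hard, even with blocks of size six.

The main idea is to replace each partition of a block by a vector space of functions on the block. Optimizing over all vector spaces is a relaxation, and we show that up to the threshold it loses nothing. We then solve the relaxation by local balancing. The step from vector spaces back to partitions uses an argument that recently appeared in the theory of free groups [15].

## 2. A FORMAL VIEW OF HIERARCHICAL HARDENING

We use the model of [6]. A soft database $S$ is a set of tuples $R(r_1,\dots,r_j)$ of references, with $j\le k$. A set $I_{\rm pot}$ of potential arcs $r\to r'$ is given, with costs $u(r,r')\ge0$. These costs include the per-arc constant $\lambda_2$ of [6], and we write $\lambda>0$ for its $\lambda_1$.

An *interpretation* $I\subseteq I_{\rm pot}$ is an acyclic set with at most one arc leaving each reference. Following arcs to their ends turns $S$ into a set of tuples $I(S)$. We seek the minimum, OPT, of

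$$c(I)=\sum_{r\to r'\in I}u(r,r')+\lambda\,|I(S)|.$$

Call $I_{\rm pot}$ *hierarchical* if the references are divided into *blocks*, the arcs are exactly the ordered pairs of distinct references in a common block, $u$ is symmetric, and

$$u(r,r'')\le\max\{u(r,r'),u(r',r'')\}$$

within each block. Here $u(r,r)=0$. Let $w_B$ be the largest cost in block $B$. The instance is *uniform* if, in addition, all arcs have the same cost $w$. We assume that $I_{\rm pot}$ is hierarchical unless we say otherwise.

Two tuples belong to the same *group* if they have the same relation and their references lie, position by position, in the same blocks. Only tuples of one group can become equal. A position of a group is *active* if its tuples do not all have the same reference there. Let $d$ be the largest size of a block or group. If blocks have at most $b$ references then $d\le b^k$.

The *price* of a group is the sum of $w_B$ over its active positions, with one smallest term omitted. We call $S$ **tame** if every group has price at most $\lambda$ or has at most three tuples. In particular, $S$ is tame whenever all arcs cost at most $\lambda/(k-1)$.

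For uniform instances with $w/\lambda\le1/k$ the problem is trivial, since it never hurts to identify two tuples of a group. The interesting tame range is $1/k<w/\lambda\le1/(k-1)$, and the probabilistic model of [6] leads there naturally. Take a fixed schema of arity $k$, with $N$ references serving as the possible objects, blocks of size $N^\gamma$, and equally likely arcs. Hold the remaining parameters of that model constant. Then $\lambda=k\log N+O(1)$ and $w=(1+\gamma)\log N+O(1)$. For large $N$ the ratio lies in this range whenever $0<\gamma<1/(k-1)$.

It is convenient to describe an interpretation by the partition $P=(P_B)$ that it induces on the blocks. The cheapest interpretation inducing $P$ consists of a minimum spanning tree of each class, directed toward a root. Write $c(P)$ for its cost.

The relation $u\le\tau$ is an equivalence on $B$, whose classes we call $\tau$-balls. The number of arcs costing more than $\tau$ in a minimum spanning tree of a class is one less than the number of $\tau$-balls that the class meets. Integrating over $0\le\tau<w_B$ shows that the arcs used in $B$ cost

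$$\sum_Y\lambda_Y\cdot(\text{number of classes meeting }Y)\;-\;w_B|P_B|.$$

Here $Y$ ranges over the fewer than $2|B|$ distinct balls, and $\lambda_Y\le w_B$ is the length of the set of $\tau\in[0,w_B)$ for which $Y$ is a $\tau$-ball.

We now treat balls and groups alike. A group $g$ has weight $\lambda_g=\lambda$ and one *link* $\ell:g\to B$ for each active position, sending a tuple to its reference there. A ball is regarded as an additional group whose only link is its inclusion in its block. Two elements of a group are *identified* by $P$ if every link sends them into a common class. Let $n_g(P)$ count the elements of $g$ up to identification. Then

$$c(P)=\sum_g\lambda_g\,n_g(P)-\sum_Bw_B|P_B|.\qquad(1)$$

Let $L$ be the number of links, and let $B(\ell)$ be the target of $\ell$. If $S$ is tame, every group with at least four elements, balls included, satisfies

$$\sum_{\ell'\ne\ell}w_{B(\ell')}\le\lambda_g\quad\text{for each link }\ell\text{ of }g,\qquad(2)$$

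where the sum is over the other links of $g$.

## 3. A LINEAR MODEL

Call blocks and groups *nodes*. For a node $a$, let $\mathbb F_2^{\,a}$ be the space of functions from $a$ to the two-element field. A link $\ell:g\to B$ gives a linear map $\ell^*f=f\circ\ell$ from $\mathbb F_2^{\,B}$ to $\mathbb F_2^{\,g}$.

A *linear solution* $F$ assigns to every node a subspace $F_a\subseteq\mathbb F_2^{\,a}$ containing the constant functions, so that $\ell^*F_B\subseteq F_g$ for every link. Its cost is

$$c(F)=\sum_g\lambda_g\dim F_g-\sum_Bw_B\dim F_B.$$

A partition $P$ gives a linear solution $F^P$, consisting of the functions that agree on elements merged or identified by $P$. By (1), $c(F^P)=c(P)$. Most linear solutions do not arise in this way. Nevertheless we have the following.

**THEOREM 3.1.** *Suppose $I_{\rm pot}$ is hierarchical and $S$ is tame. From any linear solution $F$ one can compute a partition $P$ with $c(P)\le c(F)$, in time ${\rm poly}(d,k)$ per node and link.*

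The proof has two steps. The first is a weighted linear version of Stallings folding [16], and it is where the threshold enters. Call a group *flush* if $\ell^*F_{B(\ell)}=F_g$ for all its links.

**LEMMA 3.2.** *Under the hypotheses of Theorem 3.1, every group with at least four elements can be made flush without increasing $c(F)$.*

PROOF. Suppose that $G=\ell^*F_{B(\ell)}$ has codimension $q>0$ in $F_g$ for such a group. For each other link $\ell':g\to B'$ in turn, replace $F_{B'}$ by

$$\{f\in F_{B'}:\ell'^*f\in G\}.$$

This is the kernel of a map into $F_g/G$, so the dimension drops by at most $q$. Then replace $F_g$ by $G$.

The constants remain. The links of $g$ are respected by construction, and all other links are respected because block spaces only shrink. By (2), the cost changes by at most $q(\sum_{\ell'\ne\ell}w_{B(\ell')}-\lambda_g)\le0$.

Repeat this step as long as possible. Each space shrinks at most $d$ times. A group needs to be examined again only when its own space or that of a linked block shrinks, so there are $O(dL)$ examinations. □

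The second step uses the principal partitions of Narayanan [12]. For $C\subseteq a$, let ${\rm rk}_a(C)$ be the dimension of the restriction of $F_a$ to $C$. This is a matroid rank function, hence submodular, and it equals 1 on singletons. For $0<\theta<1$ let $\Pi_a(\theta)$ be a partition of $a$ minimizing

$$\sum_{C\in\Pi}\big({\rm rk}_a(C)-\theta\big).\qquad(3)$$

Call $\theta$ *generic* if it is not a fraction with denominator at most $d$. As functions of $\theta$, two different expressions (3) can cross only at such a fraction. We may therefore take $\Pi_a(\theta)$ to be constant on each of the $O(d^2)$ intervals of generic values.

Parts (i) and (ii) of the next lemma are, up to formulation, Lemmas 2.3 and 2.2 of Shomroni [15]. We include their short proofs.

**LEMMA 3.3.** *For any linear solution, and generic $\theta$ in (ii) and (iii):*

*(i) $\int_0^1|\Pi_a(\theta)|\,d\theta=\dim F_a$.*

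*(ii) If $\ell:g\to B$ satisfies $\ell^*F_B=F_g$, then $\ell$ maps each class of $\Pi_g(\theta)$ into a class of $\Pi_B(\theta)$.*

*(iii) Two references at which every function in $F_B$ takes equal values lie in the same class of $\Pi_B(\theta)$.*

PROOF. (i) The minimum of (3) is continuous and piecewise linear, with slope $-|\Pi_a(\theta)|$. At $\theta=0$ it equals $\dim F_a$, by subadditivity. At $\theta=1$ it equals 0, which is attained by singletons.

(ii) We have ${\rm rk}_g(C)={\rm rk}_B(\ell C)$ for all $C\subseteq g$. Suppose the image of a class $C$ of $\Pi_g(\theta)$ meets exactly the classes $D_1,\dots,D_m$ of $\Pi_B(\theta)$, with $m\ge2$. Put $C_j=C\cap\ell^{-1}D_j$. Then

$$(m-1)\theta\le\sum_j{\rm rk}_B(\ell C_j)-{\rm rk}_B(\ell C)\le\sum_j{\rm rk}_B(D_j)-{\rm rk}_B\Big(\bigcup_jD_j\Big)\le(m-1)\theta.$$

The first inequality holds because splitting $C$ does not improve (3). The last holds because joining the $D_j$ does not improve it. For the middle one, add the $D_j$ to $\ell C$ one at a time. By submodularity, each raises the rank by at most ${\rm rk}_B(D_j)-{\rm rk}_B(\ell C_j)$. Hence $(m-1)\theta$ is an integer, and $\theta$ is not generic.

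(iii) Suppose the references lie in different classes $D_1,D_2$. No function in $F_B$ is 1 on $D_1$ and 0 on $D_2$, so ${\rm rk}_B(D_1\cup D_2)\le{\rm rk}_B(D_1)+{\rm rk}_B(D_2)-1$. Joining the two classes lowers (3) by at least $1-\theta$, a contradiction. □

PROOF OF THEOREM 3.1. Apply Lemma 3.2, and let $P(\theta)=(\Pi_B(\theta))_B$, with the same $\theta$ in every block. We claim that

$$\int_0^1n_g(P(\theta))\,d\theta\le\dim F_g$$

for every group. If $g$ is flush, then (ii) gives $n_g(P(\theta))\le|\Pi_g(\theta)|$, and (i) proves the claim.

Otherwise $|g|\le3$. Then $F_g$ consists of the constants, or of all functions, or is spanned by the constants and one two-valued function. In each case it is the space of functions constant on the classes of some partition of $g$ into $\dim F_g$ classes. Each link sends two elements of such a class to references that $F_{B(\ell)}$ does not distinguish. By (iii), $P(\theta)$ identifies the two elements, so $n_g(P(\theta))\le\dim F_g$.

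The claim, (i) for the blocks, and (1) give $\int_0^1c(P(\theta))\,d\theta\le c(F)$. It remains to try one $\theta$ from each generic interval. For a submodular function given by its values, a partition minimizing the sum over its classes can be found in polynomial time (the Dilworth truncation algorithm [14, Chapter 48]). Thus each $\Pi_B(\theta)$ takes time ${\rm poly}(d)$. □

One consequence is that optimal merges can be made permanent as data arrives. Let $P\vee Q$ be the finest partition that makes all the merges of $P$ and of $Q$.

**COROLLARY 3.4.** *Let $I_{\rm pot}$ be hierarchical, let $S'\subseteq S$ be tame, and let $Q$ be optimal for $S'$. Then $c_S(P\vee Q)\le c_S(P)$ for every $P$. In particular, some optimal hardening of $S$ makes all the merges of $Q$, even if $S$ is not tame.*

PROOF. Work first with $S'$. Taken node by node, $F^P\cap F^Q$ and $F^P+F^Q$ are linear solutions whose costs add up to $c_{S'}(P)+c_{S'}(Q)$. By Theorem 3.1 the second costs at least $c_{S'}(Q)$. So the first costs at most $c_{S'}(P)$.

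The intersection equals $F^{P\vee Q}$ at every block and contains it at every group. Hence $c_{S'}(P\vee Q)\le c_{S'}(P)$. Finally, $c_S-c_{S'}$ is $\lambda$ times the number of hard tuples that are not images of tuples of $S'$, and merging cannot increase this number. □

## 4. HARDENING IS APX-HARD ABOVE THE THRESHOLD

The reduction in [6] relies on overlapping candidate sets, so it does not apply to blocks. We show that difficulty returns as soon as the ratio $1/(k-1)$ is exceeded.

**THEOREM 4.1.** *Fix $k\ge2$ and a rational $t>1/(k-1)$. For some $\epsilon>0$ it is NP-hard to find a $(1+\epsilon)$-approximate hardening of uniform instances with arity $k$, $w/\lambda=t$ and $d\le6$. For $k=2$ this holds with $d\le4$.*

PROOF. Define the *gain* of a partition as $\lambda$ times the number of tuples removed, minus $w$ times the number of merges.

*Reduction to two cases.* To *pad* a group, add a position filled from a new block that has one private reference for each tuple of the group. Suppose a partition removes $s$ tuples from the original group. It can remove at most $s$ from the padded group, and removing $q$ requires at least $q$ merges in each pad. Copying the identifications to the pads removes $s$ tuples with exactly $s$ merges in each. So padding every group $j$ times replaces $\lambda$ by $\lambda-jw$ in the gain, provided this is positive.

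Take $j=\lceil\lambda/w\rceil-1$, and recall that $\lambda/w<k-1$. If $\lambda/w$ is not an integer, then $j\le k-2$ and $0<\lambda-jw<w$. Otherwise $j\le k-3$ and $\lambda-jw=w$. Unused positions can be filled with a reference that forms a block by itself. After rescaling to $\lambda=1$, it suffices to treat binary tuples with $w>1$ and ternary tuples with $w=1$.

In both cases we start from a cubic graph on a vertex set $Z$ and build an instance of size $O(|Z|)$. Every partition will select a set $X\subseteq Z$. The best gain among partitions selecting $X$ will be

$$A+\alpha|X|-\xi\,e(X),\qquad0<\alpha\le\xi,\qquad(4)$$

where $e(X)$ counts the edges inside $X$, the number $A$ is independent of $X$, and $\alpha,\xi$ depend only on $k$ and $t$.

Deleting an endpoint of each edge inside $X$ leaves an independent set and does not decrease (4). Since ${\rm OPT}=O(|Z|)$, a $(1+\epsilon)$-approximate hardening then yields an independent set within $O(\epsilon|Z|)$ of the maximum. The maximum is at least $|Z|/4$, and approximating it within some constant factor is NP-hard [1]. So it remains to obtain (4).

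*Binary tuples, $w>1$.* We use blocks $x=\{x_1,x_2\}$ as Boolean variables, with $x=1$ meaning merged. For each variable add $\lceil w\rceil-2$ groups $\{R(x_1,z),R(x_2,z)\}$, each with a new singleton block $\{z\}$. The net cost of merging a variable is then $\kappa=w-\lceil w\rceil+2\in(1,2]$. Put

$$\nu=\kappa-1,\qquad q=\lceil1/\nu\rceil-1,\qquad\xi=1-q\nu\in(0,\nu].$$

We use three gadgets.

- A *tie* $\{R(x_1,y_1),R(x_2,y_2)\}$ gains $xy$.
- A *square*, consisting of all four tuples $R(x_i,y_j)$, gains $2x+2y-xy$.
- A *wire* from $x$ to $y$ is a path of $q+1$ ties through $q$ new variables. If the whole path is merged it gains $q+1-q\kappa=\xi$, not counting the costs of its ends. Otherwise it has no more satisfied ties than merged inner variables, and gains at most 0. Its best gain is therefore $\xi xy$.

For variables $v,v'$, an *edge gadget* consists of new variables $x,y$, a square on them, and wires from $v$ to $x$ and from $v'$ to $y$. For $(x,y)=(0,0),(1,0),(0,1),(1,1)$ it gains

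$$0,\qquad1-\nu+\xi v,\qquad1-\nu+\xi v',\qquad1-2\nu+\xi(v+v').$$

Since $\xi\le\nu\le1$, the best of these is $1-\nu+\xi\max(v,v')$.

Let $p=\lfloor\kappa/\xi\rfloor+1$, which is at least 3. Add $p-3$ loops at each vertex of the graph. Create a variable for each vertex and an edge gadget for each edge and loop, with $v=v'$ for a loop. If $X$ is the set of merged vertex variables, then $p|X|-e(X)$ edges and loops touch $X$. This gives (4) with $\alpha=p\xi-\kappa\in(0,\xi]$.

*Ternary tuples, $w=1$.* For each edge create blocks $x,y,z$ of three references each, and the six tuples $R(x_i,y_j,z_l)$ with $\{i,j,l\}=\{1,2,3\}$. Let $m_x,m_y,m_z$ be the numbers of merges in these blocks. Fix the partition of $x$. We claim that the largest value of (tuples removed) $-\,m_y-m_z$ is 0 if $m_x=0$, and 1 otherwise.

If $m_x=0$, removing a tuple requires the same pair of indices to be merged in $y$ and in $z$. Thus at most 0, 1 or 3 tuples are removed when $\min(m_y,m_z)$ is 0, 1 or 2, and the best value is 0.

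In general the pairs $(y_j,z_l)$ form a six-cycle. Their image is a connected graph on $6-m_y-m_z$ vertices, so at least $5-m_y-m_z$ tuples remain and the value is at most 1. If $x_i$ and $x_j$ are merged, merging the same indices in $y$ and $z$ removes at least three tuples and attains 1. This proves the claim.

Give each vertex $v$ two blocks $\{a^v_1,a^v_2\}$ and $\{b^v_1,b^v_2\}$. Write $v=1$, and put $v\in X$, if both are merged; otherwise write $v=0$. For the edge $vv'$ add the groups

$$\{R(a^v_1,b^v_1,x_1),\,R(a^v_2,b^v_2,x_2)\},\qquad\{R(a^{v'}_1,b^{v'}_1,x_2),\,R(a^{v'}_2,b^{v'}_2,x_3)\}.$$

For $m_x=0,1,2$ the best total gain of the edge is $0$, $\max(v,v')$ and $v+v'-1$ respectively. So the edge gains $\max(v,v')$. Each vertex of $X$ costs 2, and the total is $3|X|-e(X)-2|X|$. This is (4) with $\alpha=\xi=1$. □

The binary case shows that "three tuples" cannot be replaced by "four" in the definition of tameness.

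The hierarchy cannot simply be dropped either. Take one block with symmetric arc costs 1 and 2, put $\lambda=3$, and let $S$ contain a unary tuple $R(r)$ for each terminal $r$. Then OPT is 3 plus the cost of a minimum Steiner tree, which is NP-hard to compute for these costs [4].

## 5. A BALANCING ALGORITHM FOR HARDENING

Tameness does not rescue greedy search. Let $m$ sources each list all $m(m-1)$ ordered pairs of $m$ distinct objects, using their own references. Take one block per object and $w=\lambda$. No single merge removes a tuple, so greedy search stops at cost $\lambda m^2(m-1)$. Merging every block costs only $2\lambda m(m-1)$.

Our main result is that the global optimum can be found. Let $n=|S|+|I_{\rm pot}|$ and $\omega=\max(1,\max_Bw_B/\lambda)$. Note that $\omega=1$ when $k\ge2$ and arcs cost at most $\lambda/(k-1)$. In part (a), arithmetic operations have unit cost.

**THEOREM 5.1.** *Suppose $I_{\rm pot}$ is hierarchical and $S$ is tame.*

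*(a) For $0<\epsilon\le1$, an interpretation of cost at most $(1+\epsilon){\rm OPT}$ can be found deterministically in time $n\log n\cdot{\rm poly}(d,k,\omega/\epsilon)$.*

*(b) An optimal interpretation can be found in polynomial time if $\lambda$ and the arc costs are integers written in unary, or are rationals taking a bounded number of distinct values.*

Together with Theorem 4.1 this classifies the uniform problem. For fixed $k\ge2$ and rational $w/\lambda$, it is polynomial if $w/\lambda\le1/(k-1)$ and APX-hard otherwise.

We first discard the one-tuple groups of $S$, whose cost is constant. We also discard the blocks that occur at no active position, together with their balls, since these blocks can be left unmerged. If nothing remains we are done. Otherwise each node $a$ lies on $m_a\ge1$ links, with $\sum_am_a=2L$ and $m_g\le k$. Put $W=\omega\lambda$, which bounds every $\lambda_g$ and $w_B$.

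**LEMMA 5.2.** *For $0<\delta\le1$, a linear solution whose cost is within $\delta WL$ of the least possible can be found in time $L\log(2L)\cdot{\rm poly}(d,k,1/\delta)$.*

PROOF OF THEOREM 5.1. Apply Lemma 5.2 and then Theorem 3.1. This gives an interpretation of cost at most ${\rm OPT}+\delta WL$.

Suppose $S$ has $G$ groups, not counting balls. Then ${\rm OPT}\ge\lambda G$. At most $kG$ blocks remain, so $L\le3dkG$. Taking $\delta=\epsilon/(3dk\omega)$ proves (a).

For integer costs take $\delta=1/(2WL)$. The error is less than 1, so the result is optimal.

For costs with $q$ distinct values we use a theorem of Frank and Tardos [7]. Given a rational $q$-vector and an integer $M$, it computes in polynomial time an integer vector with entries of magnitude at most $2^{4q^3}M^{q(q+2)}$. The sign of the inner product with every integer vector of $\ell_1$-norm below $M$ is preserved. With $M$ polynomial in $n$ and $k$, this preserves the hierarchy, tameness, and every comparison between interpretations. For bounded $q$ the new costs are polynomially bounded, which proves (b). □

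The rest of this section proves Lemma 5.2.

Let $V_a$ be $\mathbb F_2^{\,a}$ modulo the constants, and let $\rho_\ell:V_B\to V_g$ be induced by $\ell^*$. Linear solutions correspond to families of subspaces $U_a\subseteq V_a$ with $\rho_\ell U_B\subseteq U_g$. Up to an additive constant their cost is

$$h(U)=\sum_a\sigma_a\dim U_a,\qquad\sigma_g=\lambda_g,\quad\sigma_B=-w_B.$$

The algorithm keeps a basis of each $V_a$, with a *height* $x(b)\in[0,1]$ for each basis vector $b$. These define a *flag*

$$V_a^s={\rm span}\{b:x(b)\ge s\},\qquad s\in\mathbb R.$$

Write $|x_a|$ for the sum of the heights at $a$, so that $|x_a|=\int_0^1\dim V_a^s\,ds$. When a basis is listed by nondecreasing height, the *first term* of a nonzero vector is the earliest basis vector in its expansion.

To *align* a link $\ell:g\to B$ is to change both bases, keeping the flags, so that $\rho=\rho_\ell$ sends each basis vector to zero or to a basis vector, and the nonzero images are distinct. This can be done as follows.

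Process the basis of $V_B$ from highest to lowest. While $\rho b$ is nonzero and has the same first term as the image of a processed vector $b'$, replace $b$ by $b+b'$. The nonzero images now have distinct first terms. In the basis of $V_g$, replace each of these first terms by the image itself, at the same height. Both changes are triangular and add to a basis vector only vectors that are at least as high, so the flags are unchanged. The time is $O(d^3)$.

**Balancing Algorithm**

> Start with arbitrary bases and all heights 0. Put $\eta=\delta/(9kWd^2)$. Repeat $T=\lceil27kd^3/\delta^2\rceil$ times:
>
> 1. *Balance.* For each link $\ell:g\to B$ in turn, align $\ell$. For every basis vector $b$ of $V_B$ with $\rho_\ell b\ne0$ and $x(b)>x(\rho_\ell b)$, set both heights to
> $$\frac{m_B\,x(b)+m_g\,x(\rho_\ell b)}{m_B+m_g}.$$
> 2. *Record.* For $0<s\le1$, consider the solution $U^s$ with $U^s_B=V_B^s$ and $U^s_g=\sum_{\ell:g\to B}\rho_\ell V_B^s$. Remember the best solution seen so far.
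> 3. *Shift.* Subtract $\eta\sigma_a/m_a$ from every height at every node $a$, and truncate the heights to $[0,1]$.

The function $s\mapsto h(U^s)$ has $O(dL)$ steps, which can be computed node by node and then sorted. So the running time is as claimed. We analyze the algorithm in exact arithmetic and deal with precision at the end.

**A potential.** Fix an optimal solution $U$, and put

$$D_a=\sum_bx(b)^2-2\int_0^1\dim(U_a\cap V_a^s)\,ds+\dim U_a,\qquad D=\sum_am_aD_a.$$

These quantities depend only on the flags, so alignment does not change them.

Call a set $J$ of basis vectors a *coordinate set* if the projection of $U_a$ onto the coordinates in $J$ is bijective. For such a set,

$$\dim(U_a\cap V_a^s)\le|\{b\in J:x(b)\ge s\}|.$$

The first terms of the nonzero vectors of $U_a$ form a coordinate set, however ties in height are broken. For this set equality holds for all $s$, as an echelon basis of $U_a$ shows. Therefore

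$$D_a=\max_J\|x_a-\mathbf 1_J\|^2,\qquad(5)$$

where $J$ ranges over coordinate sets, and the set of first terms attains the maximum. In particular $0\le D\le2dL$.

**The effect of a shift.** Truncation brings $x_a$ no farther from any $\mathbf 1_J$. Expanding the square in (5), and using $|J|=\dim U_a$, shows that step 3 changes $D$ by at most

$$-2\eta\Big(\sum_a\sigma_a|x_a|-h(U)\Big)+2\eta^2W^2dL.\qquad(6)$$

**The effect of balancing.** Consider one aligned link, with heights $x$ before balancing and $x'$ after. Let $E$ be the set of basis vectors of $V_B$ that move. For $b\in E$ put

$$\mu_b=m_B\big(x(b)-x'(b)\big)=m_g\big(x'(\rho b)-x(\rho b)\big)>0.$$

Let $\gamma_\ell$ be the largest $\mu_b$, or 0 if $E$ is empty. We claim that

$$\text{balancing }\ell\text{ lowers }D\text{ by at least }\gamma_\ell^2/k.\qquad(7)$$

List the basis of $V_B$ by nondecreasing $x'$. Among ties put the members of $E$ first, in a fixed order. List the basis of $V_g$ in the same way, with the members of $\rho E$ first, in the corresponding order. Let $J$ and $K$ be the sets of first terms of $U_B$ and $U_g$.

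We show that $\rho(J\cap E)\subseteq K$. Let $b\in E$ be the first term of $f\in U_B$. The terms of $\rho f\in U_g$ are the nonzero images of the terms of $f$. Any other such image $\rho b'$ satisfies

$$x'(\rho b')\ge x'(b')\ge x'(b)=x'(\rho b).$$

If equality holds throughout, the rule for ties places $\rho b'$ after $\rho b$, whether or not $b'\in E$. Thus $\rho b$ is the first term of $\rho f$, and $\rho b\in K$.

Writing $x(J)$ for the total height of $J$, it follows that

$$m_B\,x'(J)+m_g\,x'(K)\ge m_B\,x(J)+m_g\,x(K).$$

The sets $J$ and $K$ attain the maxima in (5) for $x'$, and they are candidates in those maxima for $x$. Hence $D$ falls by at least as much as $m_B\|x_B\|^2+m_g\|x_g\|^2$ does. That decrease is

$$\sum_{b\in E}\mu_b^2\Big(\frac1{m_B}+\frac1{m_g}\Big)\ge\frac{\gamma_\ell^2}{k},$$

which proves (7).

**The recorded solutions.** Just after $\ell:g\to B$ is balanced, $\rho_\ell V_B^s\subseteq V_g^s$ for all $s$. Balancing later links disturbs this by a controlled amount.

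Balancing a link $\ell'$ at $a$ moves each height there by at most $\gamma_{\ell'}/m_a$. If heights move by at most $y$, the new $V_a^s$ lies in the old $V_a^{s-y}$, and the old $V_a^s$ lies in the new $V_a^{s-y}$. Put

$$\Delta_a=\frac1{m_a}\sum_{\ell'\text{ at }a}\gamma_{\ell'},\qquad e_g=\Delta_g+\sum_{\ell:g\to B}\Delta_B.$$

At step 2 we therefore have $U_g^s\subseteq V_g^{s-e_g}$, and so $\int_0^1\dim U_g^s\,ds\le|x_g|+d\,e_g$. Also

$$\sum_ge_g\le\sum_am_a\Delta_a=2\sum_\ell\gamma_\ell.$$

The average $\bar h=\int_0^1h(U^s)\,ds$ thus satisfies

$$\bar h\le\sum_a\sigma_a|x_a|+2Wd\sum_\ell\gamma_\ell.\qquad(8)$$

**Summing over rounds.** By (6), (7) and (8), one round changes $D$ by at most

$$-2\eta\big(\bar h-h(U)\big)+\sum_\ell\Big(4\eta Wd\,\gamma_\ell-\frac{\gamma_\ell^2}k\Big)+2\eta^2W^2dL.$$

Each term of the sum is at most $4k\eta^2W^2d^2$. So the change is at most $-2\eta(\bar h-h(U))+6k\eta^2W^2d^2L$. Since $D$ stays in $[0,2dL]$, some round has

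$$\bar h-h(U)\le\frac{dL}{\eta T}+3k\eta W^2d^2L\le\frac23\,\delta WL.$$

The best solution recorded in that round has $h(U^s)\le\bar h$.

**Precision.** After each balanced link and each shift, round the heights down to multiples of $\beta=1/\lceil114kd^3L/\delta^2\rceil$. Rounding preserves the inequalities $x(b)\le x(\rho b)$ just established. It adds at most $8dL^2\beta$ to $D$ per round. It adds at most $m_a\beta$ to $\Delta_a$, and hence at most $2WdL^2\beta$ to the right side of (8). The final error grows by at most

$$4dL^2\beta/\eta+2WdL^2\beta\le\delta WL/3.$$

So heights of $O(\log(kdL/\delta))$ bits suffice. This completes the proof of Lemma 5.2. □

## 6. CONCLUSIONS

Since [6], collective entity resolution has been approached by greedy agglomeration [5], by approximate clustering under constraints [2], and by combining local runs of a monotone matcher [13]. These methods use other objectives. Corollary 3.4 shows that optimal hardening of tame data has a monotonicity property of the kind assumed in [13]. When each group has only one active position the blocks do not interact, and (1) is a classical Dilworth truncation [12, 14]. The difficulty addressed here comes from tuples that disappear only after several merges.

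The closest mathematical work concerns free groups. Take one block, binary relations forming a connected labelled graph, and $w=\lambda$. Hardening then asks for a quotient graph of least cycle rank, which is the *compressed rank* of the subgroup that the graph represents. Jaikin-Zapirain [11] characterized compressed subgroups by linear algebra over a division ring. Shomroni [15] bounded the Euler characteristic of a polymatroid on such a graph by integrating over principal partitions. Our use of one parameter $\theta$ across all blocks is the argument given there. We have added the relaxation for hierarchical costs and arbitrary arity, the folding step that locates the threshold, the treatment of small groups, the matching hardness result, and the nearly linear algorithm.

The linear model is an optimization over subrepresentations of a quiver. Such problems can be solved in time polynomial in their size and integer weights through noncommutative rank [9, 10], and this could replace Lemma 5.2 in the proof of Theorem 5.1(b). Our flags and potential follow the approach of Hamada and Hirai [8] to noncommutative rank. The local exchanges follow the flow algorithm of Awerbuch and Leighton [3]. The analysis above makes the number of rounds independent of the size of the database for fixed $d$, $k$ and $\delta$.

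We have shown that tame databases with hierarchical costs can be hardened to global optimality, and that for uniform costs tractability ends exactly at $w/\lambda=1/(k-1)$ unless P = NP. The polynomial dependence on $d$ is large, and we have not tested the algorithm on real data.
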